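\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{x^\star}
\newcommand{\Fs}{F^\star}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When the topology stops mattering:\\ Optimal rates for decentralized learning with smooth convex losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Workers that train a model on identically distributed data go faster by talking to their neighbors in a graph. Analyses of decentralized SGD quantify this gain, but they do not say whether the remaining slowdown is due to the graph or to the algorithm. We determine the best speed that any algorithm can reach when the sample losses are smooth and convex and a sample's gradient can be evaluated at two points. Our bounds match up to logarithmic factors on every finite graph, and up to constants on tori of dimension at least two. In the interpolation regime they extend to every fixed schedule of computation and communication, where one number, the \emph{effective depth}, determines the minimax error. If the sample losses are about as smooth as their mean, then every connected graph, even a ring, is as fast as the complete graph, up to logarithmic factors and an additive diameter term that disappears under interpolation. The upper bounds come from a new accelerated method that combines fresh gradients from nearby workers with old gradients from distant ones. The lower bounds hold for all randomized algorithms.
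\end{abstract}

\section{Introduction}

In data-parallel training, workers pool their stochastic gradients to obtain more accurate updates. On a sparse graph, pooling takes time, so an accurate gradient is also an old one. The role of the topology is to fix this trade-off between accuracy and delay.

\citet{vogels} showed that the spectral gap describes the trade-off poorly. They consider a problem in which the sample losses are $\zeta$-smooth and their mean is $L$-smooth. Decentralized SGD (D-SGD) then benefits from an `effective number of neighbors' that remains meaningful even on infinite graphs. Their theory concerns one algorithm. We ask the question behind it: \emph{how fast can a given network learn?}

\emph{Fixed graphs.} Let the data be i.i.d.\ across workers, let $R$ be the radius of the domain, and let $\sigma^2$ be the gradient variance at the optimum. We show that on a torus of dimension $\nu\ge2$ with $n\le\infty$ workers, the optimal number of rounds to reach error $\eps$ is, up to constants that depend only on $\nu$,
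\begin{equation}\label{eq:torus}
T_\nu(\eps)=\sqrt{\frac{LR^2}{\eps}}\Big(\frac{\zeta}{L}\Big)^{\frac1{\nu+1}}
+\Big(\frac{\sigma^2R^2}{\eps^2}\Big)^{\frac1{\nu+1}}
+\frac1n\Big(\frac{\zeta R^2}{\eps}+\frac{\sigma^2R^2}{\eps^2}\Big).
\end{equation}
The first term is the number of steps of Nesterov's method with \emph{exact} gradients, multiplied by the time needed to gather $\zeta/L$ samples. This multiplier depends neither on the target accuracy nor on the size of the graph. The other terms are the time to gather the necessary data \emph{once}. On a ring the same formula holds with $\nu=1$ up to logarithms, and this upper bound is valid on every connected graph.

\emph{Arbitrary schedules.} Networks may also be directed, time-varying or asynchronous. All of these can be described by a partial order that records which gradient computations can influence which others. We attach an integer $H$ to any such order. When the noise at the optimum is small, the minimax error is $LR^2/(H+1)^2$ up to logarithms.

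Our contributions are the following.
\begin{itemize}
\item We give an accelerated method that tolerates delays at all scales at once, provided that gradients of age $k$ are averaged over about $(\zeta/L)k^2$ samples (Theorem~\ref{thm:epoch}).
\item We show that this quadratic requirement is also necessary. This characterizes the minimax error of every schedule in the low-noise regime (Theorem~\ref{thm:pattern}).
\item We obtain the optimal number of rounds at every noise level, up to logarithms on all finite graphs (Theorem~\ref{thm:graph}) and up to constants on tori of dimension at least two (Theorem~\ref{thm:torus}).
\end{itemize}
Unlike D-SGD, our method evaluates each sample's gradient at two points, and it sums gradients along a tree instead of gossiping. It transmits only models and sums of gradients.

\section{Related work}

\paragraph{Decentralized SGD.}
The bounds of \citet{koloskova} depend on the spectral gap. \citet{vogels} and \citet{takezawa} use the whole spectrum instead. We work in the i.i.d.\ setting of \citet{vogels}, and we follow them in separating $\zeta$ from $L$ and in allowing infinite graphs.

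\paragraph{Optimal methods for heterogeneous data.}
When workers have different objectives, the cost of crossing the network multiplies the number of accelerated steps \citep{scaman}. For stochastic convex problems and spectral gap $\rho$, \citet{kluger} reach error $\tilde O(\sigma R/\sqrt{nT}+LR^2/(\rho T^2))$ under a uniform variance bound. They prove a matching lower bound for linear-span methods on paths. Their hard instance is heterogeneous, so it does not apply here.

\paragraph{Minimax rates with i.i.d.\ data.}
Our model is the graph oracle model of \citet{wood18} with `active' queries. Their lower bounds involve only the depth and size of the dependency graph, and they point out gaps to the known algorithms. For oracles that are only assumed to have bounded variance, \citet{wood21} settle intermittent communication, and \citet{tyurin} give nearly optimal non-convex methods that collect minibatches over a general network. With smooth sample losses, variance reduction and minibatch-prox methods need less communication \citep{lee,wang}. The closest work is that of \citet{novoselov}. They determine the minimax rate under interpolation for intermittent communication with repeated access to samples, and we claim no novelty for that special case. Intermittent communication has a single delay scale, whereas a graph has one for each distance. Section~\ref{sec:comparison} shows that using all of them gives a polynomial gain.

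\paragraph{Techniques.}
Our gradient estimator uses nested reference points, as in the extension of SVRG \citep{johnson} by \citet{zhou}. Pulling an accelerated iterate back towards a reference point is the `negative momentum' of \citet{allenzhu}. We pull back \emph{both} sequences of the accelerated method, at every dyadic scale, and this is what allows a noisy batch to be reused for many steps. The lower bound builds on randomly rotated chains with flat links \citep{wood16} and on links that are revealed with small probability \citep{arjevani,wood21}. Here the links have many different lengths and probabilities, so that one instance tests all scales of a schedule.

\section{Measuring collaboration in a network}

We write $w=\zeta/L\ge1$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are universal, except that on tori they may depend on $\nu$.

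\subsection{A motivating example: the infinite line}

This subsection only gives intuition. Suppose that one worker on a line runs Nesterov's method. It writes the current gradient as a telescoping sum, whose $j$-th term is the difference between the gradients at the iterates of about $2^j$ and $2^{j+1}$ steps ago. Both points are old, so distant workers have time to estimate this term. The estimate is then reused for $2^j$ steps. Its error adds up coherently over those steps, which multiplies its variance by $4^j$ and calls for about $w4^j$ samples.

In time of order $r$, the workers within distance $r$ can return about $r^2$ gradients. If a step lasts $\sqrt w$ rounds, the line therefore supplies $w4^j$ samples in $2^j$ steps, for every $j$. Even the sparsest connected graph is just large enough.

\subsection{The effective depth}

A \emph{schedule} is a finite, non-empty, partially ordered set $(P,\prec)$ of size $N$. Its elements are called \emph{events}. One sample is processed at each event, and $u\prec v$ means that the result of $u$ is available at $v$. The \emph{diamond}
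\[
(u,v]=\{e\in P:\ u\prec e\preceq v\}
\]
consists of the events that can hear from $u$ and report back by $v$.

\begin{definition}[Effective depth]
A \emph{spine} of length $K$ is a chain $v_0\prec\dots\prec v_K$ such that
\[
|(v_s,v_t]|\ \ge\ w\,(t-s)^2\qquad\text{for all }0\le s<t\le K .
\]
The \emph{effective depth} $H$ of $P$ is the largest length of a spine.
\end{definition}

\subsection{Links with the growth of a graph}

On a connected, locally finite graph, worker $i$ has one event $(i,t)$ in each round $t$, and messages cross one edge per round. Thus $(i,s)\prec(j,t)$ when $s<t$ and $\mathrm{dist}(i,j)\le t-s$. If worker $o$ produces the output after $T$ rounds, the schedule is
\[
P_T(o)=\{(i,t):\ 1\le t\le T,\ \mathrm{dist}(i,o)\le T+1-t\}.
\]
Let $V_i(r)$ be the number of workers within distance $r$ of $i$. The \emph{gathering time} of $b$ samples is
\[
\tau_i(b)=\min\{r\in\{1,2,\dots\}:\ rV_i(r)\ge b\}.
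\]
It is non-decreasing, and $\tau_i(ab)\le\lceil a\rceil\tau_i(b)$ for $a>0$. The diamond between $(i,s)$ and $(i,s+3r)$ contains all $(j,t)$ with $\mathrm{dist}(i,j)\le r$ and $s+r\le t\le s+2r$. Hence
\begin{equation}\label{eq:diamond}
\big|\big((i,s),(i,s')\big]\big|\ge b\qquad\text{whenever } s'-s\ge3\tau_i(b).
\end{equation}
On a torus $(\mathbb Z/\ell\mathbb Z)^\nu$ with $n=\ell^\nu$ workers, or on $\mathbb Z^\nu$ with $n=\infty$, we have $V_i(r)\ge c\min(r^\nu,n)$. Therefore
\begin{equation}\label{eq:tau}
\tau_i(b)\le C\big(b^{1/(\nu+1)}+b/n\big)\qquad\text{for }b\ge1.
\end{equation}
Every connected graph has $V_i(r)\ge\min(r,n)$, so it satisfies \eqref{eq:tau} with $\nu=1$. A finite one also satisfies $\tau_i(b)\le\mathrm{diam}+1+b/n$.

\section{Convergence analysis}

\subsection{Notations and definitions}

We minimize $F=\E f_\xi$ over a closed convex set $X\subseteq\R^d$. We write $D_F(x,y)=F(x)-F(y)-\ip{\nabla F(y)}{x-y}$.

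\begin{assumption}\label{ass}
Each $f_\xi:\R^d\to\R$ is convex and $\zeta$-smooth. The mean $F$ is $L$-smooth, with $L\le\zeta$. It attains its minimum $\Fs$ over $\R^d$ at some $\xs\in X$, and $\E\norm{\nabla f_\xi(\xs)}^2\le\sigma^2$.
\end{assumption}

The case $\sigma=0$ is called \emph{interpolation}. Co-coercivity of the sample gradients gives
\begin{equation}\label{eq:coco}
\varrho(x,y)^2:=\E\norm{\nabla f_\xi(x)-\nabla f_\xi(y)}^2\le2\zeta D_F(x,y).
\end{equation}
Note that $\varrho$ is a deterministic pseudometric. Our upper bounds use the smoothness of the samples only through \eqref{eq:coco}. They thus also hold under the averaged smoothness assumption of \citet{vogels}.

\paragraph{Algorithms.}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ samples. At event $v$, an algorithm selects a sample index and two points of $X$, and it receives the value and gradient of that sample's loss at both points. The selection is any measurable function of a shared random seed and of the answers at events $u\prec v$. The output $\hat x\in X$ may depend on all answers. The schedule and the problem constants are known in advance. Samples may be reused by any worker, although our method always takes a new one.

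For minimax statements, $X$ is the ball of radius $R$ around $0$, and
\[
\eps^\star(P)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \E F(\hat x)-\Fs ,
\]
where the problems satisfy Assumption~\ref{ass}. On a graph, $T^\star(\eps)$ is the smallest $T$ such that $\eps^\star(P_T(o))\le\eps$ for some worker $o$.

\paragraph{The method.}
The method runs in epochs. An epoch has a starting point $x_0\in X$, a total learning rate $\gamma>0$, a number of steps $K$, and a base batch size $B$. With $J=\lfloor\log_2K\rfloor$, it also has weights $\vartheta_0,\dots,\vartheta_J$ that satisfy $0<\vartheta_j\le2^{-j-1}$ and $\vartheta_j\le3\vartheta_{j+1}$. We set
\[
\beta_j=\frac{w}{4\vartheta_j^2},\qquad \Lambda=1+\sum_{j=1}^J2^{j+1}\vartheta_j,\qquad A_t=\gamma\Big(\frac1{32}+\frac tK\Big).
\]
We use two choices of weights:
\begin{align*}
\text{plain:}\quad&\vartheta_j=2^{-j-1},&&\beta_j=w4^j,&&\Lambda=1+J;\\
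\text{tapered:}\quad&\vartheta_j=2^{-j-1-\min(j,J-j)/4},&&\beta_j=w4^j2^{\min(j,J-j)/2},&&\Lambda\le13.
\end{align*}

Let $h$ be the average of $B$ sample gradients at $x_0$, and let $y_0=z_0=x_0$. At step $t=1,\dots,K$, put $m=\lfloor\log_2t\rfloor$ and define the \emph{anchors}
\[
a_j=2^j\big(\lfloor t/2^j\rfloor-1\big),\qquad j=0,\dots,m.
\]
They satisfy $2^j\le t-a_j<2^{j+1}$, $a_0=t-1$ and $a_m=0$. Let $\theta_j=\vartheta_j$ for $1\le j\le m$, and let $\theta_0=1-\sum_{j=1}^m\theta_j\ge\vartheta_0$. With sums over $0\le j\le m$, the step is
\begin{equation}\label{eq:method}
\begin{aligned}
\alpha&=A_t-\textstyle\sum_j\theta_jA_{a_j}, &\qquad \bar z&=\textstyle\sum_j\theta_jz_{a_j},\\
x_t&=\big(\textstyle\sum_j\theta_jA_{a_j}y_{a_j}+\alpha\bar z\big)/A_t, & z_t&=\mathrm{Proj}_X(\bar z-\alpha g_t),\\
y_t&=\big(\textstyle\sum_j\theta_jA_{a_j}y_{a_j}+\alpha z_t\big)/A_t .
\end{aligned}
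\end{equation}
The quantities $m,a_j,\theta_j,\alpha,\bar z$ depend on $t$. Since $\alpha=(\gamma/K)\sum_j\theta_j(t-a_j)$, we have $0<\alpha\le\gamma\Lambda/K$, and all points stay in $X$.

To define $g_t$, let $q_0=x_t$ and $q_j=y_{a_j}$ for $1\le j\le m$. Then $q_m=x_0$, also for $t=1$. We set
\[
g_t=h+\sum_{j=0}^{m-1}G_{j,a_j},
\]
where $G_{j,a_j}$ is the average of $\nabla f_\xi(q_j)-\nabla f_\xi(q_{j+1})$ over a batch of $\lceil\beta_j\rceil$ new samples. The pair $(q_j,q_{j+1})$ depends on $t$ only through $a_j$, and it is known at the end of step $a_j$. Each $G_{j,a}$ is computed once. It can be started after step $a$, and it is first needed at step $a+2^j$.

\subsection{General convergence result}

\begin{mdframed}
\begin{theorem}\label{thm:epoch}
Let Assumption~\ref{ass} hold. If $K\ge46\Lambda\sqrt{L\gamma}$ and $B\ge128\gamma\zeta$, then
\[
\E F(y_K)-\Fs\ \le\ \frac{F(x_0)-\Fs}{8}+\frac{\norm{x_0-\xs}^2}{\gamma}+\frac{4\gamma\sigma^2}{B}.
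\]
\end{theorem}
\end{mdframed}

With exact gradients, an accelerated method needs about $\sqrt{L\gamma}$ steps to reach a total learning rate $\gamma$. The delays cost only the factor $\Lambda$, which bounds the mean age of the anchors.

\begin{proof}
We use the Lyapunov function
\[
\Phi_t=A_t\big(F(y_t)-\Fs\big)+\tfrac12\norm{z_t-\xs}^2 .
\]
By \eqref{eq:coco} and induction, all iterates have finite second moments. Fix a step $t$, and write $D_j=D_F(y_{a_j},x_t)$. The condition on $K$ gives
\begin{equation}\label{eq:alpha}
64L\alpha^2\le64\gamma/46^2\le A_0 .
\end{equation}

\paragraph{1 - Descent terms.}
We have $F(x_t)=F(y_{a_j})-D_j-\ip{\nabla F(x_t)}{y_{a_j}-x_t}$ and $F(x_t)\le\Fs-\ip{\nabla F(x_t)}{\xs-x_t}$. Summing with weights $\theta_jA_{a_j}$ and $\alpha$, and using the definition of $x_t$,
\[
A_t\big(F(x_t)-\Fs\big)\le\sum_j\theta_jA_{a_j}\big(F(y_{a_j})-\Fs-D_j\big)+\alpha\ip{\nabla F(x_t)}{\bar z-\xs}.
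\]
Next, $y_t-x_t=\alpha(z_t-\bar z)/A_t$. Smoothness, \eqref{eq:alpha} and convexity of the squared norm give
\[
A_t\big(F(y_t)-F(x_t)\big)\le\alpha\ip{\nabla F(x_t)}{z_t-\bar z}+\frac14\sum_j\theta_j\norm{z_t-z_{a_j}}^2 .
\]
Finally, the optimality condition of the projection gives
\[
\alpha\ip{g_t}{z_t-\xs}\le\ip{\bar z-z_t}{z_t-\xs}
=\frac12\sum_j\theta_j\Big(\norm{z_{a_j}-\xs}^2-\norm{z_t-\xs}^2-\norm{z_t-z_{a_j}}^2\Big).
\]
Adding these three inequalities yields
\begin{equation}\label{eq:step}
\Phi_t\le\sum_j\theta_j\Big(\Phi_{a_j}-A_{a_j}D_j-\frac14\norm{z_t-z_{a_j}}^2\Big)-\alpha\ip{g_t-\nabla F(x_t)}{z_t-\xs}.
\end{equation}

\paragraph{2 - Errors of the reused batches.}
Write $g_t-\nabla F(x_t)=\bar e+\sum_{j<m}e_j$, where $\bar e=h-\nabla F(x_0)$ and $e_j=G_{j,a_j}-\nabla F(q_j)+\nabla F(q_{j+1})$. The samples of $G_{j,a_j}$ are not used in steps $1,\dots,a_j$. They are therefore independent of $(q_j,q_{j+1},z_{a_j})$, and
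\[
\E\ip{e_j}{z_{a_j}-\xs}=0,\qquad \E\norm{e_j}^2\le\E\,\varrho(q_j,q_{j+1})^2/\beta_j .
\]
The point $x_t$ may depend on these samples. This is harmless, because the bound
\[
\varrho(q_j,q_{j+1})^2\le2\varrho(q_j,x_t)^2+2\varrho(q_{j+1},x_t)^2\le4\zeta(D_j+D_{j+1})
\]
holds pointwise. (For $j=0$, the term $\varrho(q_0,x_t)$ is zero.) Since $\zeta/\beta_j=4L\vartheta_j^2$, Young's inequality gives
\begin{align*}
-\alpha\,\E\ip{e_j}{z_t-\xs}=-\alpha\,\E\ip{e_j}{z_t-z_{a_j}}
&\le\frac{\vartheta_j}4\E\norm{z_t-z_{a_j}}^2+\frac{\alpha^2}{\vartheta_j}\E\norm{e_j}^2\\
&\le\frac{\theta_j}4\E\norm{z_t-z_{a_j}}^2+16L\alpha^2\vartheta_j\,\E[D_j+D_{j+1}].
\end{align*}
Sum over $j<m$. As $\vartheta_{j-1}\le3\vartheta_j$, the coefficient of $\E D_j$ is at most $64L\alpha^2\vartheta_j\le\theta_jA_{a_j}$. The negative terms in \eqref{eq:step} thus absorb all these errors, and
\[
\E\Phi_t\le\sum_j\theta_j\E\Phi_{a_j}-\alpha\,\E\ip{\bar e}{z_t-\xs}.
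\]

\paragraph{3 - Error of the base batch.}
Let $\bar\Phi=\max_{0\le t\le K}\E\Phi_t$ and $U=(2\bar\Phi\,\E\norm{\bar e}^2)^{1/2}$. By Cauchy--Schwarz, the last term above is at most $\alpha U$. The definition of $\alpha$ then gives
\[
\E\Phi_t-UA_t\le\sum_j\theta_j\big(\E\Phi_{a_j}-UA_{a_j}\big).
\]
By induction, $\E\Phi_t\le\Phi_0+U(A_t-A_0)\le\Phi_0+\gamma U$ for all $t$. Since $\gamma U\le\bar\Phi/2+\gamma^2\E\norm{\bar e}^2$, we get $\bar\Phi\le2\Phi_0+2\gamma^2\E\norm{\bar e}^2$.

\paragraph{4 - Conclusion.}
Let $\Delta=F(x_0)-\Fs=D_F(x_0,\xs)$. By \eqref{eq:coco}, $\E\norm{\bar e}^2\le(2\sigma^2+4\zeta\Delta)/B$. Dividing the bound on $\bar\Phi$ by $A_K\ge\gamma$,
\[
\E F(y_K)-\Fs\le\frac{\Delta}{16}+\frac{\norm{x_0-\xs}^2}\gamma+\frac{4\gamma\sigma^2}B+\frac{8\gamma\zeta}{B}\Delta ,
\]
and $8\gamma\zeta/B\le1/16$.
\end{proof}

\paragraph{Restarts.}
Let $X$ be the ball of radius $R$. Start from $0$, and run epochs $s=1,2,\dots$, each from the output of the previous one, with
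\begin{equation}\label{eq:restart}
\gamma_s=4^s/L,\qquad B_s=\big\lceil\max(128w4^s,\ \gamma_s^2\sigma^2/R^2)\big\rceil .
\end{equation}
The condition on $K$ can be met with $K_s\le Cs2^s$ steps for plain weights, and with $K_s\le C2^s$ steps for tapered weights. The expected errors satisfy $\Delta_0\le LR^2/2$ and $\Delta_s\le\Delta_{s-1}/8+8LR^24^{-s}$. By induction,
\begin{equation}\label{eq:rate}
\Delta_S\le16LR^2\,4^{-S}.
\end{equation}

\paragraph{Placing the batches.}
An event processes only one sample, so the different scales have to share the events.

\begin{lemma}\label{lem:place}
Use plain or tapered weights. Let $v_0\prec\dots\prec v_K$ satisfy $|(v_a,v_{a+2^j}]|\ge7\beta_j$ whenever $0\le a\le K-2^j$. Suppose that $x_0$ and $h$ are determined by the answers at events $\preceq v_0$. Then the epoch can be run on the events of $(v_0,v_K]$.
\end{lemma}

\begin{proof}
We assign $\lceil\beta_j\rceil\le2\beta_j$ unused events of $(v_a,v_{a+2^j}]$ to each batch $G_{j,a}$, in order of increasing $j$. Since $2^j$ divides $a$, the index intervals $(a,a+2^j]$ are nested or disjoint. Disjoint intervals have disjoint diamonds. Both choices of weights satisfy $\beta_{i+1}\ge2^{3/2}\beta_i$. The total demand of an interval of level $j$ and its subintervals is therefore at most
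\[
\sum_{i\le j}2^{j-i}\cdot2\beta_i\le2\beta_j\sum_{k\ge0}2^{-k/2}\le7\beta_j,
\]
so the assignment succeeds. By induction, $(y_t,z_t)$ is determined by the answers at events $\preceq v_t$. In particular, every event knows its two query points.
\end{proof}

On a graph, we take the $v_t$ equally spaced in time on one worker $i$. By \eqref{eq:diamond}, an epoch and its base batch then take at most
\begin{equation}\label{eq:time}
3\tau_i(B)+4K\max_{j\le J}2^{-j}\tau_i(7\beta_j)
\end{equation}
rounds. Each batch requires sending at most two points down a breadth-first tree and one sum back up. An epoch has at most $2K+1$ batches, so each edge carries $O(1)$ vectors per round on average.

\subsection{Lower bounds}

We first reduce the lower bound to a question about chains in $P$. Fix positive integers $\ell_1,\dots,\ell_M$, called \emph{lengths}, and put
\[
Z=\sum_k\ell_k,\qquad p_k=\frac1{8w\ell_k^2}.
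\]
A \emph{marking} gives each event a random subset of the marks $\{1,\dots,M\}$. It is \emph{sparse} if, for every set of marks $\mathcal K$ and all fixed sets $I_k\subseteq P$,
\begin{equation}\label{eq:sparse}
\Pr\big[\text{for each }k\in\mathcal K,\text{ some event of }I_k\text{ has mark }k\big]\le\prod_{k\in\mathcal K}|I_k|\,p_k .
\end{equation}
A \emph{marked chain} is a chain $e_1\prec\dots\prec e_M$ in which each $e_k$ has mark $k$.

\begin{lemma}\label{lem:chain}
Suppose that every sparse marking of $P$ contains a marked chain with probability at most $1/4$. Then $\eps^\star(P)\ge2^{-13}LR^2/Z^2$, even for $\sigma=0$.
\end{lemma}

\begin{proof}
By scaling, we may assume $R=1$.

\paragraph{1 - The problem.}
Let $u_1,\dots,u_M$ be uniformly random orthonormal vectors in $\R^d$. Put $\lambda=L/(32Z^2)$, $\delta=1/(4M)$, $\ell_{M+1}=0$ and $\psi_0\equiv1/2$. For $1\le k\le M$, define
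\[
\psi_k(x)=\sqrt{\frac{Z}{\ell_k+\ell_{k+1}}}\,\ip{u_k}{x},\qquad
\varphi_k(x)=\frac{\lambda Z}{2\ell_k}\big(\psi_{k-1}(x)-\psi_k(x)-\delta\big)_+^2 .
\]
We call $\varphi_k$ \emph{link} $k$. A sample consists of independent coins $\xi^{(k)}\sim\mathrm{Bernoulli}(p_k)$, and
\[
f_\xi=\sum_k\frac{\xi^{(k)}}{p_k}\varphi_k,\qquad F=\sum_k\varphi_k .
\]
These functions are convex. For a direction $\eta$, write $\eta_k=\ip{u_k}{\eta}$ and $\eta_0=0$. The curvature of $\varphi_k$ along $\eta$ is at most $2\lambda Z^2\ell_k^{-2}(\eta_{k-1}^2+\eta_k^2)$. So $f_\xi$ is smooth with constant $32w\lambda Z^2=\zeta$, and $F$ is smooth with constant $4\lambda Z^2\le L$.

The point $\xs$ in the span of the $u_k$ with $\psi_k(\xs)=1/2$ for all $k$ has squared norm at most $1/2$. All links vanish there. Thus Assumption~\ref{ass} holds with $\sigma=0$ and $\Fs=0$. If $\psi_M(x)\le\delta/2$, then $\sum_k(\psi_{k-1}(x)-\psi_k(x)-\delta)\ge1/8$. By Cauchy--Schwarz,
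\begin{equation}\label{eq:gap}
\psi_M(x)\le\delta/2\quad\Longrightarrow\quad F(x)\ge\lambda/128 .
\end{equation}

\paragraph{2 - Truncated runs.}
Fix an algorithm. We define an \emph{ideal run} recursively along $P$. Let $\mathrm{in}(v)=\max_{u\prec v}\mathrm{out}(u)$, with $\max\emptyset=0$. Set $\mathrm{out}(v)=\mathrm{in}(v)+1$ if $\mathrm{in}(v)<M$ and the sample selected at $v$ has coin $1$ for link $\mathrm{in}(v)+1$. Otherwise set $\mathrm{out}(v)=\mathrm{in}(v)$. The answer at $v$ is computed from the links $k\le\mathrm{out}(v)$ only.

For $1\le k\le M$, define \emph{run $k$} in the same way, but with the condition $\mathrm{in}(v)<M$ replaced by $\mathrm{in}(v)<k-1$. Let $\mathcal F_k$ be generated by the seed, by $u_1,\dots,u_k$, and by the coins of links $1,\dots,k$ in all samples. Run $k$ is $\mathcal F_{k-1}$-measurable.

The two rules differ only when $\mathrm{out}$ would reach $k$. From now on, $\mathrm{in}$ and $\mathrm{out}$ refer to the ideal run. By induction along $P$, run $k$ and the ideal run make the same selection at every $v$ with $\mathrm{in}(v)<k$. They have the same output if $\mathrm{out}(v)<k$ for all $v$.

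\paragraph{3 - The ideal run is usually the true run.}
Let $\mathcal E$ be the event that, for every $k$, all query points and the output of run $k$ satisfy $|\psi_k|\le\delta/2$. Given $\mathcal F_{k-1}$, the vector $u_k$ is uniform on the unit sphere of a subspace of dimension $d-k+1$. Each of these $2N+1$ points therefore has $\E\psi_k^2\le Z/(d-M)$. By Chebyshev's inequality and a union bound, $\Pr[\mathcal E]\ge3/4$ for $d$ large enough.

On $\mathcal E$, the ideal query points at $v$ satisfy $|\psi_k|\le\delta/2$ for all $k>\mathrm{in}(v)$. The links $k\ge\mathrm{in}(v)+2$ then have zero value and gradient at these points. Link $\mathrm{in}(v)+1$, if it exists, either has coin $0$ or is included in the answer. So on $\mathcal E$ all ideal answers are correct, and the ideal run coincides with the true run.

\paragraph{4 - The marking.}
Give $e$ the mark $k$ if the sample selected at $e$ in run $k$ has coin $1$ for link $k$. These marks are $\mathcal F_k$-measurable. Given $\mathcal F_{k-1}$, each event has mark $k$ with probability $p_k$. A union bound over $I_k$ and successive conditioning give \eqref{eq:sparse}.

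Suppose that some event has $\mathrm{out}=M$, and let $e_M$ be a minimal one. Then $\mathrm{in}(e_M)=M-1$. Given $e_k$ with $\mathrm{in}(e_k)=k-1\ge1$, let $e_{k-1}$ be minimal among the events $\prec e_k$ with $\mathrm{out}=k-1$. Then $\mathrm{in}(e_{k-1})=k-2$. By step 2, each $e_k$ selects the same sample as in run $k$, so the $e_k$ form a marked chain. This happens with probability at most $1/4$.

With probability at least $1/2$, then, $\mathcal E$ holds and the true output is the output of run $M$. By \eqref{eq:gap}, $\E F(\hat x)\ge\lambda/256$ on average over the $u_k$. The same bound holds for some fixed choice of them.
\end{proof}

We also need the standard limits on learning from $N$ samples.

\begin{lemma}\label{lem:samples}
Every schedule satisfies $\eps^\star(P)\ge c\min\{LR^2,\ \zeta R^2/N+\sigma R/\sqrt N\}$.
\end{lemma}

\begin{proof}
Take $d=1$ and a uniformly random sign $\varsigma$. First let $f_\xi(x)=\xi\zeta(x-\varsigma R)^2/2$, where $\xi\sim\mathrm{Bernoulli}(p)$ and $p=\min(1/w,1/(2N))$. With probability at least $1/2$, independently of $\varsigma$, all selected samples have $\xi=0$. The answers then reveal nothing about $\varsigma$, so the expected error is at least $p\zeta R^2/4$.

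Next, for $\sigma>0$, let $f_\xi(x)=\lambda x^2/2-\xi x$, where $\xi\sim\mathcal N(\varsigma\lambda R,\sigma^2)$ and $\lambda=\min(L,\sigma/(2R\sqrt N))$. At most $N$ samples are inspected, so the Kullback--Leibler divergence between the two transcripts is at most $2N\lambda^2R^2/\sigma^2\le1/2$. By Pinsker's inequality, $\varsigma\hat x\le0$ with probability at least $1/4$. The expected error is at least $\lambda R^2/8$.
\end{proof}

\subsection{Main results}

\subsubsection{Every schedule}

\begin{mdframed}
\begin{theorem}\label{thm:pattern}
Let $P$ be any schedule, with $N$ events and effective depth $H$. If $\sigma\le\sqrt{\zeta L}\,R/(H+1)$, and in particular under interpolation, then
\[
\frac{c}{\log^4(2N)}\cdot\frac{LR^2}{(H+1)^2}\ \le\ \eps^\star(P)\ \le\ C\log^2(H+2)\cdot\frac{LR^2}{(H+1)^2}.
\]
The lower bound holds for every $\sigma\ge0$.
\end{theorem}
\end{mdframed}

Up to logarithms, a schedule is worth $H$ steps of Nesterov's method with exact gradients. No symmetry, regularity or periodicity is assumed.

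\begin{proof}
\emph{Upper bound.} We run the restarts \eqref{eq:restart} with plain weights along a spine of length $H$. As long as $2^s\le H+1$, the assumption on $\sigma$ gives $B_s=\lceil128w4^s\rceil\le w(12\cdot2^s)^2$. The base batch thus fits in $12\cdot2^s$ steps of the spine. Taking every third event of the spine gives a chain that satisfies Lemma~\ref{lem:place}, because $9w4^j\ge7\beta_j$. Epoch $s$ therefore uses $12\cdot2^s+3K_s\le Cs2^s$ steps of the spine. The largest number $S\ge0$ of epochs that fit satisfies $2^S\ge c(H+1)/\log(H+2)$. We conclude with \eqref{eq:rate}.

\emph{Lower bound.} Let $K=H+1\le N$ and $r=\lceil\log_2(4N^3)\rceil$. Let $\pi(t)$ be the largest power of two that divides $t$. We apply Lemma~\ref{lem:chain} to one link of length $1$ followed by $K$ \emph{bundles}, where bundle $t$ consists of $r$ links of length $\pi(t)$. Then $Z\le1+rK(1+\log_2K)$.

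Consider a sparse marking. By \eqref{eq:sparse}, a fixed diamond with at most $4w\pi(t)^2$ events contains all marks of bundle $t$ with probability at most $2^{-r}$. There are at most $N^2$ diamonds and $N$ bundles. With probability at least $3/4$, this happens for no diamond and no bundle.

Suppose that, in this case, there is a marked chain. Put $v_t=e_{1+rt}$ for $0\le t\le K$. The diamond $(v_{t-1},v_t]$ contains all marks of bundle $t$, so it has more than $4w\pi(t)^2$ events. Given $s<t$, choose $j$ with $2^j\le t-s<2^{j+1}$. Some $t'\in\{s+1,\dots,t\}$ is divisible by $2^j$, and so
\[
|(v_s,v_t]|\ge|(v_{t'-1},v_{t'}]|>4w4^j>w(t-s)^2 .
\]
We have found a spine of length $H+1$, which is impossible. Lemma~\ref{lem:chain} therefore applies, with $Z\le C(H+1)\log^2(2N)$.
\end{proof}

\subsubsection{Every graph, at every noise level}

In the remaining minimax statements, $\eps\le c_0LR^2$ for a small universal constant $c_0$, and $K_\eps=\lceil\sqrt{LR^2/\eps}\,\rceil$. By \eqref{eq:rate}, error $\eps$ is reached after $S$ epochs with $4^S\le64LR^2/\eps$. By Lemma~\ref{lem:samples}, error $\eps$ requires
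\begin{equation}\label{eq:N}
N\ge c\big(wK_\eps^2+\sigma^2R^2/\eps^2\big).
\end{equation}

\begin{mdframed}
\begin{theorem}\label{thm:graph}
For a connected graph $G$ with $n<\infty$ workers, let
\[
T_G(\eps)=\min_i\Big\{K_\eps\max_{1\le k\le K_\eps}\frac{\tau_i(wk^2)}{k}+\tau_i\Big(\frac{\sigma^2R^2}{\eps^2}\Big)\Big\},
\]
where $k$ ranges over integers. Then, for every $\sigma\ge0$,
\[
\frac{c\,T_G(\eps)}{\log^2(2nT^\star(\eps))}\ \le\ T^\star(\eps)\ \le\ C\,T_G(\eps)\log^2K_\eps .
\]
\end{theorem}
\end{mdframed}

The graph enters only through the sizes of the balls around one worker, however irregular it is.

\begin{proof}
Write $Q_i=\max_{k\le K_\eps}\tau_i(wk^2)/k$.

\emph{Upper bound.} We use plain weights at the minimizing worker $i$. The $S\le C\log K_\eps$ epochs have at most $CK_\eps\log K_\eps$ steps in total. For $k>K_\eps$, we have $\tau_i(wk^2)\le2(k/K_\eps)^2\tau_i(wK_\eps^2)$, so $\tau_i(wk^2)/k\le2(k/K_\eps)Q_i$. The maximum in \eqref{eq:time} is therefore at most $CQ_i\log K_\eps$. Each base batch takes at most $C(K_\eps Q_i+\tau_i(\sigma^2R^2/\eps^2))$ rounds. Summing over the epochs gives the claim.

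\emph{Lower bound.} Let $T=T^\star(\eps)$, and let $P=P_T(o)$ achieve error $\eps$. Since $N\le nT$, Theorem~\ref{thm:pattern} gives
\begin{equation}\label{eq:Hlarge}
H+1\ge cK_\eps/\log^2(2nT).
\end{equation}
Let $t_0<\dots<t_H$ be the rounds of a longest spine. If $H\ge1$, choose $s$ that maximizes $t_s-2Ts/H$. The maximum is at least $t_0>0$, so $s<H/2$. If $H=0$, take $s=0$. Let $i$ be the worker of $v_s$.

For $1\le k\le H/2$, the number $r=t_{s+k}-t_s$ is at most $2Tk/H$. The diamond $(v_s,v_{s+k}]$ has at least $wk^2$ and at most $rV_i(r)$ events. Hence $\tau_i(wk^2)/k\le4T/(H+1)$.

All workers that appear in $P$ are within distance $2T$ of $i$, so $\tau_i(N)\le2T$. By \eqref{eq:N}, both $\tau_i(wK_\eps^2)$ and $\tau_i(\sigma^2R^2/\eps^2)$ are at most $CT$. For $H/2<k\le K_\eps$, this gives $\tau_i(wk^2)/k\le CT/(H+1)$. Thus $Q_i\le CT/(H+1)$, and \eqref{eq:Hlarge} gives $T_G(\eps)\le CT\log^2(2nT)$.
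\end{proof}

\subsubsection{Tori: rates without logarithms}

\begin{mdframed}
\begin{theorem}\label{thm:torus}
On a torus of dimension $\nu\ge2$ with $n\le\infty$ workers, and for every $\sigma\ge0$,
\[
c\,T_\nu(\eps)\le T^\star(\eps)\le C\,T_\nu(\eps),
\]
where $T_\nu$ is defined in \eqref{eq:torus}. For $\nu=1$, the lower bound holds as stated, and the upper bound holds with an extra factor $\log^2K_\eps$.
\end{theorem}
\end{mdframed}

\begin{proof}
\emph{Upper bound.} For $\nu\ge2$ we use tapered weights, which satisfy $\beta_j\le w8^j$ and $\beta_j\le wK2^j$. For $\nu=1$ we use plain weights, with $\beta_j=w4^j\le wK2^j$. In both cases, \eqref{eq:tau} and \eqref{eq:time} show that an epoch takes at most
\begin{equation}\label{eq:torusepoch}
C\big(Kw^{1/(\nu+1)}+wK^2/n\big)+3\tau_i(B)
\end{equation}
rounds. We insert \eqref{eq:restart} and \eqref{eq:tau}, with $K_s\le C2^s$ for $\nu\ge2$ and $K_s\le Cs2^s$ for $\nu=1$. Every resulting term grows at least geometrically in $s$. The last epoch therefore dominates the sum, which gives the claim.

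\emph{Lower bound.} We have $N\le\min(nT,\,3^\nu T^{\nu+1})$, so \eqref{eq:N} gives the last two terms of \eqref{eq:torus}. For the first term, let $M$ be the largest integer with $2^{-13}LR^2/M^2>\eps$. Then $M\ge cK_\eps$. We apply Lemma~\ref{lem:chain} with $M$ links of length $1$.

We count the chains of $M$ events in $P_T(o)$. Their rounds can be chosen in $\binom TM\le(eT/M)^M$ ways. Going backwards from $(o,T+1)$, a gap of $g\ge1$ rounds leaves at most $(3g)^\nu$ choices of worker. The gaps sum to at most $T$, so their product is at most $(T/M)^M$. By \eqref{eq:sparse}, each chain is marked with probability at most $(8w)^{-M}$. The expected number of marked chains is thus at most
\[
\Big(\frac{e\,3^\nu}{8w}\Big(\frac TM\Big)^{\nu+1}\Big)^M .
\]
This is at most $1/4$ when $T\le cMw^{1/(\nu+1)}$, and then $\eps^\star(P_T(o))>\eps$.
\end{proof}

\subsubsection{Sparse graphs against the complete graph}

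On the complete graph, $P_T(o)$ has no chain of $T+1$ events. Lemma~\ref{lem:chain} with $T+1$ links of length $1$, together with \eqref{eq:N}, gives
\begin{equation}\label{eq:complete}
T^\star(\eps)\ge c\Big(\sqrt{\frac{LR^2}\eps}+\frac{\zeta R^2}{n\eps}+\frac{\sigma^2R^2}{n\eps^2}\Big).
\end{equation}

\begin{mdframed}
\begin{corollary}\label{cor:final}
On every connected graph with $n<\infty$ workers,
\[
T^\star(\eps)\le C\Big(\sqrt{\frac{\zeta R^2}\eps}\log K_\eps+\frac{\zeta R^2}{n\eps}\log^2K_\eps+\frac{\sigma^2R^2}{n\eps^2}+\mathrm{diam}\cdot\log K_\eps\Big),
\]
and the last term can be dropped if $\sigma=0$.

Suppose instead that $F$ is $\mu$-strongly convex, that $X=\R^d$ and that $n\le\infty$. Let $\kappa=L/\mu$ and $\Delta_0=F(x_0)-\Fs\ge2\eps$. Then any worker $i$ can reach expected error $\eps$ within
\[
C\Big(\sqrt{\frac\zeta\mu}\log(2\kappa)+\frac{\zeta}{n\mu}\log^2(2\kappa)+\tau_i\Big(\frac{\sigma^2}{\mu\eps}\Big)\Big)\log\frac{\Delta_0}\eps
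\]
rounds. On a torus of dimension $\nu\ge2$, the first two terms improve to $\sqrt\kappa\,w^{1/(\nu+1)}+\zeta/(n\mu)$.
\end{corollary}
\end{mdframed}

When $\zeta$ is of order $L$, the first bound matches \eqref{eq:complete} up to logarithms and the diameter term. The diameter is \emph{added} to the number of accelerated steps instead of multiplying it.

\begin{proof}
With plain weights, \eqref{eq:torusepoch} holds with $\nu=1$ on every connected graph. For the first claim, we sum it over the restarts \eqref{eq:restart}. We bound $\tau_i(B_s)$ by \eqref{eq:tau} when the first entry of the maximum in \eqref{eq:restart} is the larger one, and by $\mathrm{diam}+1+B_s/n$ otherwise.

For the second claim, take $\gamma=16/\mu$ and $B=\lceil\max(2048\zeta/\mu,\,256\sigma^2/(\mu\eps))\rceil$ in every epoch. Strong convexity gives $\norm{x-\xs}^2\le2(F(x)-\Fs)/\mu$. Theorem~\ref{thm:epoch} then gives $\Delta_s\le\Delta_{s-1}/4+\eps/4$, so $C\log(\Delta_0/\eps)$ epochs suffice. We apply \eqref{eq:torusepoch} with $K\le C\sqrt\kappa\log(2\kappa)$ for plain weights, or $K\le C\sqrt\kappa$ for tapered weights. By \eqref{eq:tau}, the first two terms absorb $\tau_i(2048\zeta/\mu)$.
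\end{proof}

\subsubsection{Comparison with existing work}\label{sec:comparison}

\paragraph{D-SGD.}
On large graphs of spectral dimension above two, the guarantee of \citet{vogels} needs about $\kappa w^{2/3}$ rounds to halve the error under interpolation. On large tori of dimension $\nu\ge2$, Corollary~\ref{cor:final} needs $\sqrt\kappa\,w^{1/(\nu+1)}$ rounds. On a long ring it needs $\sqrt{\kappa w}\log(2\kappa)$.

\paragraph{Accelerated methods.}
The gain does not come from acceleration alone. Take $\zeta=L$ and $\sigma=0$ on $\mathbb Z^\nu$, and write $K=K_\eps$. Accelerated minibatch SGD makes $K$ steps with batches of order $K$ \citep{wood21b}, and each batch has to be gathered.

A better strategy emulates intermittent communication. The workers within distance $k$ synchronize every $k\le T$ rounds and work alone in between. In this schedule, one phase contains at most $1+\sqrt k$ events of a spine, and $H\le\sqrt N$. Hence
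\[
H\le C\min\big(T/\sqrt k,\ \sqrt{k^\nu T}\big)\le CT^{1-1/(2\nu+2)}.
\]
By Theorem~\ref{thm:pattern}, this limits every algorithm of that form, including those that are minimax optimal for intermittent communication.

\begin{center}
\begin{tabular}{ll}
\toprule
Method on $\mathbb Z^\nu$ & Order of the number of rounds\\
\midrule
Accelerated minibatch SGD & $K^{1+1/(\nu+1)}$\\
Any method with such synchronization phases & at least $K^{1+1/(2\nu+1)}$, up to logarithms\\
Method \eqref{eq:method}, $\nu=1$ & $K\log K$\\
Method \eqref{eq:method}, $\nu\ge2$ & $K$\\
\midrule
Any method on any complete graph & at least $K$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

For smooth convex losses and i.i.d.\ data, the speed of a network is set by how many samples it can gather within each delay. Information that is $k$ steps old has to be backed by about $(\zeta/L)k^2$ samples. Every connected graph supplies quadratic growth until it runs out of workers. On tori, the topology therefore affects only the time to gather $\zeta/L$ samples per step and the time to gather the whole dataset once. When $\zeta$ is of order $L$, the first effect is at most logarithmic on any graph.

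Several questions remain. We do not know whether a logarithmic loss is necessary on the ring. For large noise at the optimum, our characterization covers fixed graphs but not all schedules. For strongly convex problems we have proved only upper bounds, and we have not treated heterogeneous data. Finally, our lower bounds apply to methods that take one gradient per sample, as D-SGD does, but our method takes two. Whether one is enough is left open by \citet{novoselov} even for intermittent communication.

\begin{thebibliography}{99}
\small

\bibitem[Allen-Zhu(2017)]{allenzhu}
Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{STOC}, 2017.

\bibitem[Arjevani et~al.(2023)]{arjevani}
Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023.

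\bibitem[Johnson and Zhang(2013)]{johnson}
R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NeurIPS}, 2013.

\bibitem[Kluger et~al.(2026)]{kluger}
N.~Kluger, A.~Attia, and T.~Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757, 2026.

\bibitem[Koloskova et~al.(2020)]{koloskova}
A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich. A unified theory of decentralized SGD with changing topology and local updates. \emph{ICML}, 2020.

\bibitem[Lee et~al.(2017)]{lee}
J.~D. Lee, Q.~Lin, T.~Ma, and T.~Yang. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. \emph{JMLR}, 18, 2017.

\bibitem[Novoselov et~al.(2026)]{novoselov}
K.~Novoselov, Y.~Dorn, D.~Dvinskikh, and A.~Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

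\bibitem[Scaman et~al.(2017)]{scaman}
K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.

\bibitem[Takezawa et~al.(2026)]{takezawa}
Y.~Takezawa, A.~Koloskova, and S.~U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.

\bibitem[Tyurin and Richt\'arik(2024)]{tyurin}
A.~Tyurin and P.~Richt\'arik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.

\bibitem[Vogels et~al.(2023)]{vogels}
T.~Vogels, H.~Hendrikx, and M.~Jaggi. Beyond spectral gap (extended): The role of the topology in decentralized learning. arXiv:2301.02151, 2023.

\bibitem[Wang et~al.(2017)]{wang}
J.~Wang, W.~Wang, and N.~Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. \emph{COLT}, 2017.

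\bibitem[Woodworth and Srebro(2016)]{wood16}
B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.

\bibitem[Woodworth and Srebro(2021)]{wood21b}
B.~Woodworth and N.~Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. \emph{NeurIPS}, 2021.

\bibitem[Woodworth et~al.(2018)]{wood18}
B.~Woodworth, J.~Wang, A.~Smith, B.~McMahan, and N.~Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. \emph{NeurIPS}, 2018. arXiv:1805.10222.

\bibitem[Woodworth et~al.(2021)]{wood21}
B.~Woodworth, B.~Bullins, O.~Shamir, and N.~Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. \emph{COLT}, 2021. arXiv:2102.01583.

\end{thebibliography}

\end{document}
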